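# No-Regret Kernel Bandits with Finitely Many Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Gap-adjusted misspecification allows a linear model to err at each action by $\rho$ times the suboptimality gap. With $d$ features, $\rho\lesssim 1/\sqrt d$ is enough for $\tilde O(\sqrt T)$ regret. We ask which nonlinear rewards have such features, and find that typical smooth rewards do. For any kernel whose Gaussian prior has twice continuously differentiable paths, $d$ independent prior samples achieve $\rho=o(1/\sqrt d)$, simultaneously for all rewards in a ball of the kernel's Hilbert space that fall off quadratically from their maximum. A linear bandit algorithm therefore has $\tilde O(\sqrt T)$ regret on these nonparametric classes with a number of features independent of $T$. For the Matérn-$\nu$ kernel on $[0,1]^n$, the best $\rho$ over all feature maps has order $d^{-1/2-\nu/n}$ when $\nu>2$. This is also the best possible uniform error, and prior samples attain it. When $\nu\le2$, no finite feature map achieves any $\rho<1$. We also give an exact formula for the expected number of prior samples that a given reward needs.

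## 1 Introduction

Linear bandit algorithms are routinely applied to nonlinear problems through a feature map. A learner picks actions $x_0,\dots,x_{T-1}\in\mathcal X$, observes noisy values of an unknown function $f_0$, and fits them by linear combinations of $d$ fixed features. Its performance is measured by the regret
$$R_T=\sum_{t=0}^{T-1}\Big(\max_{x\in\mathcal X}f_0(x)-f_0(x_t)\Big).$$

If the features approximate $f_0$ with uniform error $\epsilon$, the standard guarantee contains a term $\epsilon\sqrt d\,T$. On an infinite-dimensional reward class, this forces $d$ to grow with $T$. Liu, Yin and Wang (2023) showed that the linear term disappears when the error at each action is a small fraction $\rho$ of that action's gap. They called this condition *gap-adjusted misspecification* (GAM).

The condition is demanding in one respect. The model must be exact at the maximizer, and increasingly accurate near it, although the features are chosen before the maximizer is known. Adding features need not help, because the tolerated $\rho$ shrinks like $1/\sqrt d$. Does any standard nonparametric class have such features, and how many does it need?

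Our answer rests on the following observation:

> The coefficients may depend on the maximizer even though the features may not. Features with fine detail everywhere can be combined to be accurate around any one point, and the gap absorbs the wrong detail that they leave elsewhere.

**Contributions.** We define the *gap-adjusted width* of a reward class as the least $\rho$ achievable with $d$ features.

- For every kernel with a $C^2$ prior, rewards of bounded norm and quadratic growth have width $o(d^{-1/2})$. Independent prior samples achieve this, so a fixed number of them gives $\tilde O(\sqrt T)$ regret at all horizons.
- For Matérn kernels we determine the width up to constants at every smoothness. It equals $1$ for $\nu\le 2$ and has order $d^{-1/2-\nu/n}$ for $\nu>2$. Polynomial features cannot beat $d^{-(\nu-2)/n}$. The prior samples are also optimal for Hölder classes.
- For a single continuous reward, we identify the distribution of the number of prior samples needed.

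To our knowledge, the approximation power of GAM on nonparametric classes has not been studied before.

**Technical novelty.** We reduce the approximation of all rewards to the approximation of one prior sample, where we are allowed to know the maximizer and refine a mesh around it. The reduction removes the dependence of the features on the maximizer. It also gains a factor $1/\sqrt d$, which cancels the factor by which linear bandit algorithms amplify errors.

## 2 Related Work

Liu, Yin and Wang (2023) analyzed LinUCB under GAM with $\rho=O(1/(d\sqrt{\log T}))$. Liu, Tajdini, Wagenmaker and Wei (2024) and Liu, Qiao, Yin, Bogunovic and Wang (2025) raised the tolerance to order $1/\sqrt d$, using the phased elimination method of Lattimore, Szepesvári and Weisz (2020). These works take the features as given.

Finite-dimensional approximations for kernel bandits include quadrature features (Mutný and Krause, 2018), adaptive sketches (Calandriello et al., 2019) and greedy bases (Takemori and Sato, 2021; Huang, Tan and Jose, 2026). Their no-regret guarantees let the dimension grow with the horizon. Bogunovic and Krause (2021) and Maran and Szepesvári (2026) study the cost of a fixed uniform error. The limit of uniform approximation is a classical quantity.

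**Definition 1** (Kolmogorov width). The Kolmogorov $d$-width of a class $\mathcal F$ is $\inf_{\dim V\le d}\,\sup_{f\in\mathcal F}\,\inf_{g\in V}\|f-g\|_\infty$.

The gain of $d^{-1/2}$ from random subspaces goes back to Kashin (1977). Our Lemma 12 is a weighted form of the low-$M^*$ estimate (Pajor and Tomczak-Jaegermann, 1986; Gordon, 1988). Hinrichs et al. (2021) use related ideas to study Gaussian information. Local refinement and coefficient thresholding are standard in nonlinear approximation (DeVore, 1998). What differs here is that one subspace must give an error vanishing to second order at any prescribed point. Theorem 11 transfers known formulas of conic geometry (Amelunxen et al., 2014; McCoy and Tropp, 2014) to our setting.

Regret $\tilde O(\sqrt T)$ for rewards with a quadratic peak is already attainable by discretization and zooming methods (Auer, Ortner and Szepesvári, 2007; Bubeck et al., 2011; Scarlett, 2018). We do not improve that rate. We show that a fixed finite-dimensional linear model attains it.

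## 3 Preliminaries

### 3.1 Notations

Let $\mathcal X=[0,1]^n$, with Euclidean norm $|\cdot|$. For continuous $f$, the gap is $r_f(x)=\max f-f(x)$, and $x_*$ denotes a maximizer.

Let $G$ be a centered Gaussian process on $\mathcal X$ with continuous paths and covariance $k$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$. For independent copies $G_1,G_2,\dots$ of $G$, put
$$V_d=\operatorname{span}(G_1,\dots,G_d).$$

The Matérn-$\nu$ kernel, $\nu>0$, has spectral density proportional to $(1+|\zeta|^2)^{-\beta}$, where $\beta=\nu+n/2$. Its space $\mathcal H$ is the restriction to $\mathcal X$ of the Sobolev space $H^\beta(\mathbb R^n)$, with an equivalent norm. The Hölder space $C^\nu$ on $\mathcal X$ is also defined by restriction.

Constants $c,C>0$ may change between occurrences. They, and the constants in $\asymp$, depend only on $n$ and $k$.

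### 3.2 Problem Setup

Playing $x_t$ returns $f_0(x_t)$ plus independent, centered, $\sigma$-sub-Gaussian noise. A bound $F\ge\max r_{f_0}$ is known.

**Definition 2** (Liu, Yin and Wang, 2023). For $0\le\rho<1$, a function $g$ is a $\rho$-GAM approximation of $f$ if $|g(x)-f(x)|\le\rho\,r_f(x)$ for all $x\in\mathcal X$.

**Definition 3** (Gap-adjusted width). A linear space of functions is $\rho$-GAM for $\mathcal F$ if it contains a $\rho$-GAM approximation of every $f\in\mathcal F$. The width $\rho_d(\mathcal F)$ is the infimum of such $\rho$ over spaces of dimension at most $d$. It is $1$ if no $\rho<1$ is achievable.

Definition 2 implies
$$(1-\rho)\,r_f(x)\le g(x_*)-g(x)\le(1+\rho)\,r_f(x).\tag{1}$$
Our lower bounds on widths use only (1). They therefore also cover the weak version of GAM, which allows a constant offset. They require no regularity of the features.

### 3.3 Assumptions

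**Assumption 4** (Smooth prior). The paths of $G$ lie in $C^2(\mathcal X)$ almost surely, and $\mathcal H$ contains the affine functions.

The second part can always be arranged by adding $1+x^\top y$ to $k(x,y)$.

**Assumption 5** (Quadratic growth). The reward $f_0$ is a positive multiple of a member of
$$\mathcal F_B=\{f\in\mathcal H:\ \|f\|\le B,\ \ r_f(x)\ge|x-x_*|^2\text{ for all }x\}.$$

Multiples are harmless, since GAM is invariant under scaling. The maximizer is unknown, and there may be many local maxima. The next proposition shows that quadratic growth is typical. Its proof is in Appendix A.

**Proposition 6.** Let $f$ be continuous, and let $z$ be uniform on $[-s,s]^n$. With probability at least $1-\delta$, the function $f_z(x)=f(x)+z^\top x$ satisfies
$$r_{f_z}(x)\ge\frac{\delta s}{2n^2}\,|x-x_*|^2\quad\text{for all }x.$$

Thus, under Assumption 4, a small random tilt of any $f\in\mathcal H$ satisfies Assumption 5 with $B=2n^2\|f_z\|/(\delta s)$, with probability at least $1-\delta$.

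### 3.4 Phased Elimination Algorithm

We use a simple variant of phased elimination. It knows the kernel only through the features.

**Algorithm 1** (adapted from Lattimore, Szepesvári and Weisz, 2020).

*Input:* continuous features $\phi=(G_1,\dots,G_d)$ and parameters $F,\sigma,\delta$. Set $A_0=\mathcal X$. For $\ell=0,1,\dots$, with $\Delta_\ell=F(2/3)^\ell$:

1. Choose a design $\pi$ on at most $d^2$ points of $A_\ell$ such that $\Sigma=\mathbb E_\pi\phi\phi^\top$ has range $\operatorname{span}\phi(A_\ell)$ and $\phi(x)^\top\Sigma^+\phi(x)\le d$ on $A_\ell$. Such a design exists (Kiefer and Wolfowitz, 1960).
2. Play each support point $\lceil512\sigma^2d\,\Delta_\ell^{-2}\log(4d^2(\ell+1)^2/\delta)\rceil$ times.
3. Fit $\hat g\in V_d$ to the sample means by $\pi$-weighted least squares.
4. Set $A_{\ell+1}=\{x\in A_\ell:\hat g(x)\ge\max_{A_\ell}\hat g-\Delta_\ell/4\}$.

## 4 Main Results

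Our first result says that prior samples can place their accuracy at any point.

**Theorem 7.** Under Assumption 4, there are $d_0$ and a sequence $\omega_d\to0$ with the following property. For each $d\ge d_0$, with probability at least $1-e^{-d/50}$, for every $f\in\mathcal H$ and every $a\in\mathcal X$ some $g\in V_d$ satisfies
$$|g(x)-f(x)|\le\frac{\omega_d}{\sqrt d}\,\|f\|\,|x-a|^2\quad\text{for all }x\in\mathcal X.\tag{2}$$
In particular, $\rho_d(\mathcal F_B)=o(d^{-1/2})$ for every $B$.

*Proof.* Expand $G=\sum_i\gamma_ie_i$ in an orthonormal basis of $\mathcal H$, with independent standard normal $\gamma_i$. This expansion of a Gaussian vector in the separable Banach space $C^2(\mathcal X)$ converges almost surely and in mean (Bogachev, 1998, Section 3.5).

Put $m=\lfloor d/16\rfloor$ and $U=\sum_{i>m}\gamma_ie_i$. Then $\epsilon_d=\mathbb E\|U\|_{C^2}+1/d$ tends to zero. Let $h_a$ be the sum of $\sum_{i\le m}\gamma_ie_i$ and the first-order Taylor polynomial of $U$ at $a$. For a constant $C_1$ independent of $a$,
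$$\|h_a\|\le\Big(\sum_{i\le m}\gamma_i^2\Big)^{1/2}+C_1\|U\|_{C^2},\qquad |G(x)-h_a(x)|\le C_1\|U\|_{C^2}|x-a|^2.$$
Apply Lemma 12 with the weights $w_a(x)=8C_1\epsilon_d|x-a|^2$ and $\tau=\|U\|_{C^2}/(8\epsilon_d)$. The resulting variable $S$ has
$$\mathbb ES\le\tfrac14+C_1\epsilon_d/\sqrt d+\tfrac18\le\tfrac12$$
for large $d$. This proves (2) with $\omega_d=8C_1\epsilon_d$. Taking $a=x_*$ gives the bound on the width. ∎

The exponent $1/2$ is optimal in this generality (Proposition 15), and it is exactly what the algorithm needs.

**Corollary 8.** Suppose Assumptions 4 and 5 hold, and fix $d\ge d_0$ with $B\omega_d\le1/16$. On the event of Theorem 7, with probability at least $1-\delta$ over the noise, Algorithm 1 satisfies, for all $T\ge1$,
$$R_T\le3d^2F+C\sigma\sqrt{d^3\,T\log(4d^2T^2/\delta)}.$$

The proof is the known analysis of phased elimination, included in Appendix B.

For Matérn kernels we can be exact up to constants. Let $a_0$ be the center of $\mathcal X$ and $q(x)=-|x-a_0|^2$.

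**Theorem 9.** Let $k$ be the Matérn-$\nu$ kernel and let $B\ge2\|q\|$.

(a) If $\nu>2$, the conclusion of Theorem 7 holds with $\omega_d=Cd^{-\nu/n}$, and
$$\rho_d(\mathcal F_B)\asymp\min\{1,\ B\,d^{-1/2-\nu/n}\}.$$

(b) If $\nu>2$ and the norm is replaced by the $C^\nu$ norm, both in $\mathcal F_B$ and in the condition on $B$, the width is $\asymp\min\{1,Bd^{-\nu/n}\}$. The same $V_d$ attains it on the same event.

(c) If $\nu\le2$, then $\rho_d(\mathcal F_B)=1$ for every $d$.

(d) If $\nu>2$ and the polynomials of degree at most $N$, with $N\ge2$, are $\rho$-GAM for $\mathcal F_B$, then $\rho\ge cN^{-(\nu-2)}$.

**Remark 10.** The functions used for the lower bound in (a) also show that the Kolmogorov width of $\mathcal F_B$ is at least $cBd^{-1/2-\nu/n}$. So demanding exactness at an unknown maximizer costs only a constant factor.

The two notions of error have very different consequences for regret. The uniform term $\epsilon\sqrt d\,T$ is $O(\sqrt T)$ only if $d\gtrsim T^{n/(2\nu)}$. The condition $\rho\le1/(16\sqrt d)$ is first met at $d\asymp B^{n/\nu}$, for all horizons at once. Polynomial spaces have $d\asymp N^n$, so by (d) their value of $\rho\sqrt d$ diverges when $2<\nu<2+n/2$.

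The stricter condition of Liu, Yin and Wang for LinUCB can be met when $\nu>\max\{2,n/2\}$, with $d=O((\log T)^{n/(2\nu-n)})$. Here one uses an Auerbach basis of $V_d$, so that the norm bounds inside their logarithm are polynomial in $d$.

Our last result needs neither smoothness nor growth.

**Theorem 11.** Let $k$ be strictly positive definite, let $f$ be continuous and nonconstant, and let $0\le\rho<1$. Let $D$ be the least $d$ for which $V_d$ contains a $\rho$-GAM approximation of $f$. Define
$$Z=\inf\{\|h\|^2:\ h\in\mathcal H,\ \ |G+h-tf|\le t\rho\,r_f\text{ on }\mathcal X\text{ for some }t\ge0\}.$$
Both variables may be infinite. Then $Z$ has the law of $\chi^2_{D-b}$, where $b$ is an independent fair bit, $\chi^2_0=0$ and $\chi^2_\infty=\infty$. In particular,
$$\mathbb ED=\mathbb EZ+\tfrac12,\qquad\text{and}\qquad\operatorname{Var}D\le2\,\mathbb EZ\ \text{ when }\mathbb EZ<\infty.$$

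In words, the number of features needed is the mean squared norm of the least correction that turns one prior sample into a multiple of a GAM approximation.

### 4.1 Approximation Analysis

Fix increasing $N$-point sets $\mathcal X_N$ whose union is dense in $\mathcal X$. The following lemma is the reduction from all rewards to one sample.

**Lemma 12** (Transfer of error profiles). Let $\mathcal W$ be a fixed family of nonnegative continuous functions. Let $S$ be a random variable with $\mathbb ES\le1/2$. Suppose that almost surely, for every $w\in\mathcal W$, there are $h\in\mathcal H$ and $\tau\ge0$ with
$$|G-h|\le\tau w,\qquad \|h\|/\sqrt d+\tau\le S.$$
Then, with probability at least $1-e^{-d/50}$, for all $f\in\mathcal H$ and $w\in\mathcal W$ some $g\in V_d$ satisfies $|g-f|\le\|f\|\,w/\sqrt d$.

*Proof.* For a signed measure $\mu$ on $\mathcal X_N$, write $k_\mu=\sum_x\mu(x)k(\cdot,x)$ and $|\mu|_w=\sum_x|\mu(x)|w(x)$. Let
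$$\Gamma_N=\{\mu:\ \|k_\mu\|=1,\ \ |\mu|_w\le\sqrt d\text{ for some }w\in\mathcal W\}.$$
For $\mu\in\Gamma_N$, the hypothesis gives
$$\mu(G)=\langle h,k_\mu\rangle+\mu(G-h)\le\|h\|+\tau\sqrt d\le S\sqrt d.$$
Also, $\mu(G)$ can be represented as the inner product of $k_\mu$ with a standard Gaussian vector in $\operatorname{span}\{k(\cdot,x):x\in\mathcal X_N\}$. By Lemma 16, the event
$$\inf_{\mu\in\Gamma_N}\sum_{i\le d}\mu(G_i)^2=0$$
has probability at most $\exp(-(2^{-1/2}-2^{-1})^2d/2)\le e^{-d/50}$. These events increase with $N$, so their union obeys the same bound. We work outside that union.

Fix $f$ and $w$, and put $t=\|f\|/\sqrt d$. Suppose that no $g\in V_d$ satisfies $|g-f|\le tw$ on $\mathcal X_N$. Separating this compact box from the subspace gives a measure $\mu$ that annihilates $V_d$ and has $\mu(f)>t|\mu|_w$. Since $\mu(f)\le\|f\|\|k_\mu\|$, we get $|\mu|_w<\sqrt d\,\|k_\mu\|$. A multiple of $\mu$ then lies in $\Gamma_N$, a contradiction.

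Hence the sets $\{g\in V_d:|g-f|\le tw\text{ on }\mathcal X_N\}$ are nonempty, closed and nested. They are bounded once restriction to $\mathcal X_N$ is injective on $V_d$, which holds for large $N$. By continuity, any element of their intersection satisfies the inequality on all of $\mathcal X$. ∎

For the Matérn kernel, the truncation used in Theorem 7 loses two derivatives. We recover them by refining around $a$.

We use the wavelets $\psi_Q$, levels $I_j$ and coefficients $\xi_Q$ of Lemma 17, and regard $G$ as a process on $\mathbb R^n$. The variance of $\xi_Q(G)$ is the squared norm of $\xi_Q$ as a functional on the kernel's Hilbert space. By Lemma 17(iv), these variances are uniformly bounded. We can therefore fix a constant $\Lambda$ such that $\lambda_u=\Lambda\sqrt u$ satisfies
$$\mathbb E\big[\xi_Q(G)^2\,\mathbf 1\{|\xi_Q(G)|>\lambda_u\}\big]\le C2^{-(n+1)u}\qquad(u\ge1).$$
For an integer $J\ge0$ and a continuous function $\varphi$, put
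$$E_J(\varphi)=\sum_{j\le J}\sum_{Q\in I_j}\xi_Q(\varphi)^2+\sum_{u\ge1}\sum_{Q\in I_{J+u}}\xi_Q(\varphi)^2\,\mathbf 1\{|\xi_Q(\varphi)|>\lambda_u\}.$$
Since $|I_j|\le C2^{jn}$,
$$\mathbb E\,E_J(G)\le C2^{Jn}.\tag{3}$$

**Lemma 13** (Local refinement). Let $\nu>2$ and $E_J(\varphi)<\infty$. For every $a\in\mathcal X$ there is $h\in\mathcal H$ with
$$\|h\|^2\le C\big(2^{Jn}+E_J(\varphi)\big),\qquad|\varphi(x)-h(x)|\le C_2\,2^{-J\nu}|x-a|^2\ \text{ on }\mathcal X.$$

*Proof.* Put $\varepsilon=(\nu-2)/4$ and $M_u=2^{J-\varepsilon u}$. In the wavelet expansion of $\varphi$, call a term *small* if it is not counted in $E_J(\varphi)$. Let $h$ be the sum of three parts:

1. All terms counted in $E_J(\varphi)$.
2. For each $u\ge1$ with $M_u\ge1$, the small terms of level $J+u$ whose supports meet the ball of radius $M_u2^{-J-u}$ around $a$.
3. For each $u\ge1$ with $M_u<1$, the first-order Taylor polynomial at $a$ of the sum of the small terms of level $J+u$.

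By Lemma 17(i) and (iii), the first two parts have squared norms at most $CE_J(\varphi)$ and $C\sum_uM_u^n\lambda_u^2\le C2^{Jn}$. The third part is affine, with coefficients at most $C\sum_u\lambda_u2^{-(J+u)(\nu-1)}\le C$. This proves the norm bound.

Let $v_u$ be the contribution of level $J+u$ to $\varphi-h$. If $M_u\ge1$, then $v_u$ vanishes on the ball in part 2, and $|v_u|\le C\lambda_u2^{-(J+u)\nu}$ everywhere. Hence
$$|v_u(x)|\le C\lambda_u2^{-(J+u)\nu}\Big(\frac{2^{J+u}}{M_u}\Big)^2|x-a|^2=C\lambda_u\,2^{-J\nu}\,2^{-u(\nu-2)/2}|x-a|^2.$$
If $M_u<1$, Taylor's theorem gives $|v_u(x)|\le C\lambda_u2^{-(J+u)(\nu-2)}|x-a|^2$, which implies the same bound. Summing over $u$ completes the proof. ∎

*Proof of the upper bounds in Theorem 9(a) and (b).* Apply Lemma 12 with
$$w_a(x)=4C_2\,2^{-J\nu}|x-a|^2,\qquad\tau=\tfrac14,\qquad S=\sqrt{C(2^{Jn}+E_J(G))/d}+\tfrac14.$$
By (3), $\mathbb ES\le1/2$ whenever $2^{Jn}\le cd$. For $d\ge d_0$, take the largest such $J$, so that $2^{Jn}\asymp d$. This gives (2) with $\omega_d=Cd^{-\nu/n}$. For $d<d_0$, the width bounds follow from $\rho_d\le1$.

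For (b), rescale $f$ so that it has an extension of $C^\nu$ norm at most a small constant. Then $|\xi_Q(f)|\le\Lambda$ for all $Q$, so $E_J(f)\le C2^{Jn}$. Lemma 13 gives $h$ with $\|h\|\le C\sqrt d$ and $|f-h|\le Cd^{-\nu/n}|x-a|^2$. Applying (2) to $h$ adds an error of the same order. ∎

### 4.2 Lower Bound Analysis

**Lemma 14** (Shattering). Fix points $a,x_1,\dots,x_{d+1}$, numbers $u_i>0$ and $\kappa>1$. Suppose that for every $I\subseteq\{1,\dots,d+1\}$, some $f_I\in\mathcal F$ is maximized at $a$ and satisfies
$$r_{f_I}(x_i)\ge\kappa u_i\ \text{ for }i\in I,\qquad r_{f_I}(x_i)\le u_i\ \text{ for }i\notin I.$$
Then $\rho_d(\mathcal F)\ge(\kappa-1)/(\kappa+1)$.

*Proof.* Suppose $V$ has dimension at most $d$ and is $\rho$-GAM with $(1-\rho)\kappa>1+\rho$. There is a nonzero $y\in\mathbb R^{d+1}$ such that $\sum_iy_i(g(a)-g(x_i))=0$ for all $g\in V$. Let $I=\{i:y_i>0\}$, and let $g$ be the approximation of $f_I$ minus that of $f_{I^c}$. By (1), $g(a)-g(x_i)$ is positive for $i\in I$ and negative otherwise. The sum is therefore positive, a contradiction. ∎

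Fix a smooth $\theta:\mathbb R^n\to[0,1]$ that is supported in the open unit ball and equals $1$ near $0$. A change of variables in the Fourier integral gives
$$\|p((\cdot-y)/t)\|_{H^\beta}\le C_p\,t^{-\nu}\qquad(0<t\le1)\tag{4}$$
for every smooth, compactly supported $p$ and every $y$.

*Proof of the lower bounds in Theorem 9(a) and (b).* Choose $d+1$ disjoint balls in $\mathcal X\setminus\{a_0\}$, with centers $x_i$ and radius $t\asymp d^{-1/n}$. Put $\Theta_I=\sum_{i\in I}\theta((\cdot-x_i)/t)$.

The supports are disjoint and have total volume at most $1$. Thus $\|\Theta_I\|_{H^m}\le C_mt^{-m}$ for integers $m\ge0$, and interpolation gives $\|\Theta_I\|\le Ct^{-\beta}$. For small $c$, the functions $f_I=q-cBt^\beta\Theta_I$ therefore lie in $\mathcal F_B$. Lemma 14 applies with $u_i=|x_i-a_0|^2\le n$ and $\kappa=1+cBt^\beta/n$, which proves (a). For (b), use $\|\Theta_I\|_{C^\nu}\le Ct^{-\nu}$ instead. ∎

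*Proof of Theorem 9(c).* Translate so that $a_0=0$, and let $p_t(x)=|x|^2\theta(x/t)$. By (4), $\|p_t\|\le Ct^{2-\nu}\le C$. As $t\to0$, these functions converge to zero pointwise, and hence weakly in $\mathcal H$. By Mazur's lemma, there are finite convex combinations of them with arbitrarily small norm and support. Each such combination lies between $0$ and $|x|^2$, and equals $|x|^2$ near $0$.

Choose such combinations $b_1,\dots,b_{d+2}$ successively. Require that $b_i=|x|^2$ for $|x|\le s_i$, where $0<s_i\le1/2$, and that $b_{i+1}$ is supported in $|x|<s_i/2$. Pick $x_i$ with $|x_i|=s_i$. Then $e_i=b_i-b_{i+1}$ is nonnegative, vanishes at $0$, and satisfies $e_l(x_i)=s_i^2\,\mathbf 1\{l=i\}$.

Given $\kappa>1$, take the norms of the $b_i$ so small that every $f_I=q-\kappa\sum_{i\in I}e_i$ lies in $\mathcal F_B$. Apply Lemma 14 with $u_i=s_i^2$, and let $\kappa\to\infty$. ∎

Part (d) is proved in Appendix C. Lemma 14 also settles the exponent in Theorem 7.

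**Proposition 15.** Some kernel on $[0,1]$ satisfies Assumption 4 and has $\rho_d(\mathcal F_2)\ge c/(\sqrt d\,\log(d+2))$.

*Proof.* For $i\ge1$, let $e_i(x)=4^{-i}\theta(2^{i+1}x-3)/\log(i+1)$. These functions have disjoint supports. Let $G$ be the series in $1,x,x^2,e_1,e_2,\dots$ with independent standard normal coefficients. The $i$th coefficient is $o(\log i)$ almost surely, so the series converges in $C^2$.

The functions $f_I=-x^2-(d+1)^{-1/2}\sum_{i\in I}e_i$ lie in $\mathcal F_2$. Apply Lemma 14 with $a=0$, $x_i=3\cdot2^{-i-1}$, $u_i=x_i^2$ and $\kappa=1+4/(9\sqrt{d+1}\log(d+2))$. ∎

### 4.3 Feature Count Analysis

*Proof of Theorem 11.* There is a point $x_0$ with $|f(x_0)|>\rho\,r_f(x_0)$. Indeed, take a maximizer if $\max f\ne0$, and any non-maximizer otherwise. Arrange that $x_0\in\mathcal X_N$ for all $N$. Define $D_N$ and $Z_N$ like $D$ and $Z$, imposing the inequalities only on $\mathcal X_N$.

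Give $\mathbb R^{\mathcal X_N}$ the inner product defined by the inverse kernel matrix. The restriction of $G$ is then a standard Gaussian vector, and the norm of a vector is the least $\mathcal H$ norm of an extension. Consider
$$K_N=\{y:\ |y-tf|\le t\rho\,r_f\text{ on }\mathcal X_N\text{ for some }t\ge0\}.$$
This is the cone over a compact box that misses the origin, so it is closed, convex and not a subspace. Moreover, $Z_N=\operatorname{dist}^2(G,K_N)$, and $D_N$ is the least $d$ for which the restriction of $V_d$ meets $K_N\setminus\{0\}$.

Let $v_0,\dots,v_N$ be the intrinsic volumes of $K_N$. For $0\le d<N$, Lemma 18 gives
$$\Pr(D_N-b\le d)=\tfrac12\Pr(D_N\le d)+\tfrac12\Pr(D_N\le d+1)=\sum_{j\ge N-d}v_j.$$
Since $D_N\le N$ almost surely, $\Pr(D_N-b=i)=v_{N-i}$ for all $i$. By the second part of Lemma 18, $Z_N$ has the law of $\chi^2_{D_N-b}$. It follows that
$$\mathbb ED_N=\mathbb EZ_N+\tfrac12,\qquad\operatorname{Var}Z_N=2\,\mathbb EZ_N+\operatorname{Var}D_N+\tfrac14.$$
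The Gaussian Poincaré inequality gives $\operatorname{Var}Z_N\le4\,\mathbb EZ_N$, so $\operatorname{Var}D_N\le2\,\mathbb EZ_N$.

Both sequences increase with $N$, and $D_N\le D$, $Z_N\le Z$. It remains to identify their limits.

Suppose $D_N\le d$ for all $N$. Then there are unit vectors $w_N\in\mathbb R^d$ and numbers $t_N>0$ with
$$\Big|\sum_iw_{N,i}G_i-t_Nf\Big|\le t_N\rho\,r_f\quad\text{on }\mathcal X_N.$$
Evaluation at $x_0$ bounds $t_N$. A subsequential limit $(w,t)$ satisfies the inequality on $\mathcal X$. The $G_i$ are almost surely linearly independent, so $t>0$ and $D\le d$.

Suppose instead that $Z_N$ is bounded. Minimizers $h_N$ have a weakly convergent subsequence in $\mathcal H$, and evaluation at $x_0$ again bounds $t_N$. The limit is feasible on $\mathcal X$, so $Z\le\lim Z_N$ by weak lower semicontinuity of the norm.

Thus $D_N\uparrow D$ and $Z_N\uparrow Z$ almost surely, and monotone convergence proves the theorem. ∎

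## 5 Technical Lemmas

**Lemma 16** (Gordon, 1988, with Gaussian concentration). Let $\Gamma$ be a set of unit vectors in $\mathbb R^N$. Let $\gamma_1,\dots,\gamma_d$ be independent standard Gaussian vectors, and suppose $\mathbb E\sup_{u\in\Gamma}\langle\gamma_1,u\rangle\le M<d/\sqrt{d+1}$. Then
$$\Pr\Big(\inf_{u\in\Gamma}\sum_i\langle\gamma_i,u\rangle^2=0\Big)\le\exp\Big(-\tfrac12\big(d/\sqrt{d+1}-M\big)^2\Big).$$

**Lemma 17** (Wavelet expansions; see Meyer, 1992). Take a sufficiently smooth, compactly supported orthonormal wavelet basis on $\mathbb R^n$, with the scaling functions included at level $0$. Write its level-$j$ elements as $2^{jn/2}\psi_Q$, and let $I_j$ index those whose supports meet $\mathcal X$. For $Q\in I_j$, put $\xi_Q(\varphi)=2^{j(\nu+n)}\int\varphi\,\psi_Q$. Then:

(i) $|I_j|\le C2^{jn}$. For $M\ge1$, a ball of radius $M2^{-j}$ meets at most $CM^n$ supports of level $j$. Derivatives of $\psi_Q$ of order $i\le2$ are bounded by $C2^{ij}$.

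(ii) Every continuous $\varphi$ on $\mathbb R^n$ equals $\sum_{j\ge0}\sum_{Q\in I_j}2^{-j\nu}\xi_Q(\varphi)\psi_Q$ on $\mathcal X$.

(iii) $\big\|\sum_j\sum_{Q\in I_j}2^{-j\nu}c_Q\psi_Q\big\|_{H^\beta}^2\le C\sum_Qc_Q^2$.

(iv) $|\xi_Q(\varphi)|\le C\|\varphi\|_{H^\beta}$ and $|\xi_Q(\varphi)|\le C\|\varphi\|_{C^\nu}$, with norms taken on $\mathbb R^n$.

**Lemma 18** (Conic Crofton and Steiner formulas; see Amelunxen et al., 2014; McCoy and Tropp, 2014). Let $K\subset\mathbb R^N$ be a closed convex cone that is not a subspace. Its intrinsic volumes $v_0,\dots,v_N$ form a probability distribution. Set $v_j=0$ for $j>N$. For a uniformly random $d$-dimensional subspace $L$,
$$\Pr(K\cap L\ne\{0\})=2(v_{N-d+1}+v_{N-d+3}+\cdots).$$
The squared distance from a standard Gaussian vector to $K$ is the mixture of the laws $\chi^2_{N-j}$ with weights $v_j$.

## 6 Conclusion

Gap-adjusted misspecification covers standard nonparametric reward classes, at the level of $\rho$ that existing linear bandit algorithms tolerate. A fixed number of samples from a smooth prior serves every reward of bounded norm and quadratic growth, at every horizon. For Matérn kernels, finite feature maps with $\rho<1$ exist exactly when $\nu>2$, and prior samples are then optimal up to constants.

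Our results concern representation. We have not tracked the dependence of the constants on $n$, or the cost of sampling and optimizing the features. It would be useful to know whether cheaper random features attain the same width, and whether a similar statement holds for value functions in reinforcement learning.

## A Proof of Proposition 6

The argument is a continuous form of the isolation lemma (Beier and Vöcking, 2006). For qualitative genericity results, see Drusvyatskiy and Lewis (2011).

Fix $i$ and all coordinates of $z$ other than $z_i$. The function $\Phi(z_i)=\max f_z$ is convex with slopes in $[0,1]$, so its second derivative is a measure $m$ of mass at most $1$. Put $L=n/(\delta s)$. By the one-dimensional Hardy–Littlewood inequality, outside a set of values $z_i$ of length at most $2/L$, we have $m(I)\le L|I|$ for every interval $I$ containing $z_i$.

At such a point, $\Phi$ is differentiable with derivative $x_{*,i}$. For all $x$ and all real $v$,
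$$f_z(x)+vx_i\le\Phi(z_i+v)\le\max f_z+vx_{*,i}+Lv^2/2.$$
Taking $v=(x_i-x_{*,i})/L$ gives $r_{f_z}(x)\ge(x_i-x_{*,i})^2/(2L)$. This holds for all $i$ with probability at least $1-n/(Ls)=1-\delta$. Averaging over $i$ proves the claim. ∎

## B Proof of Corollary 8

We follow Liu et al. (2024, 2025), without optimizing the power of $d$. By Theorem 7, $V_d$ contains a $\rho$-GAM approximation $g$ of $f_0$ with $\rho\le1/(16\sqrt d)$. By a union bound, with probability at least $1-\delta$, every sample mean in every phase $\ell$ is within $\Delta_\ell/(16\sqrt d)$ of its expectation.

On this event, we show by induction that $x_*\in A_\ell$ and that $r_{f_0}\le\Delta_\ell$ on $A_\ell$. This holds for $\ell=0$. If it holds in phase $\ell$, each sample mean is within $\Delta_\ell/(8\sqrt d)$ of the value of $g$. The design property and the Cauchy–Schwarz inequality give $|\hat g-g|\le\Delta_\ell/8$ on $A_\ell$.

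Since $x_*$ maximizes $g$, it survives. Every survivor $x$ has $g(x_*)-g(x)\le\Delta_\ell/2$, so (1) gives $r_{f_0}(x)\le8\Delta_\ell/15\le\Delta_{\ell+1}$. This completes the induction.

At most $T$ phases start within $T$ rounds. Put $\iota=\log(4d^2T^2/\delta)$. For any $\Delta>0$, the phases with $\Delta_\ell\ge\Delta$ contribute at most $3d^2F+C\sigma^2d^3\iota/\Delta$ to the regret, and the others contribute at most $T\Delta$. Take $\Delta=\sigma\sqrt{d^3\iota/T}$. ∎

## C Proof of Theorem 9(d)

Let $v$ be a coordinate vector and put $t=1/(50N)$. By (4), for a small constant $c_1\le1$, the function
$$f(x)=q(x)-c_1t^\nu\,\theta\big((x-a_0-2tv)/t\big)$$
lies in $\mathcal F_B$. Let $g$ be a $\rho$-GAM approximation of $f$ of degree at most $N$. Restrict all functions to the segment $x=a_0+sv$ with $|s|\le1/2$.

On this segment $r_f\le2s^2$, so $q-g=s^2P(s)$ for a polynomial $P$ of degree at most $N$. Put $b(s)=(q-f)/s^2$ and $M=c_1t^{\nu-2}$. Then
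$$|P-b|\le2\rho,\qquad0\le b\le M,\qquad b(t)=0,\qquad b(2t)=M/4.$$

Suppose $\rho\le M/32$. Then $|P|\le2M$ and $P(2t)-P(t)\ge M/8$. Bernstein's inequality gives
$$|P'(s)|\le\frac{2MN}{\sqrt{1/4-s^2}}\le5MN\qquad(|s|\le1/4).$$
Hence $P(2t)-P(t)\le5MNt=M/10$, a contradiction. Therefore $\rho>M/32\ge cN^{-(\nu-2)}$. ∎
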